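# Reasoning about knowledge on regular expressions of star height at most *h* is undecidable for every *h* ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public Observation Logic (POL) attaches a regular expression of expected observations to each state of an epistemic model. Ghosh, Ghosh and Schwarzentruber studied its satisfiability problem and proposed to look for more tractable fragments. We show that simplifying the expectations can destroy decidability. Take any class of regular languages that contains the languages $A^*w$, where $w$ has no letter in $A$, and is closed under union, quotients and restriction to subalphabets. Satisfiability with expectations from this class is decidable if the class contains every regular language. Otherwise it is $\Sigma^1_1$-hard, already for one agent. In particular, it is $\Sigma^1_1$-complete for expectations of star height at most $h$, for each $h\ge1$. For these expectations the problem remains undecidable with one state, two letters and no knowledge operator, provided formulas may use arbitrary regular expressions.

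**Keywords:** Public observation logic · Satisfiability problem · Star height · Undecidability

## 1 Introduction

An agent that follows a plan expects certain things to happen, and it learns by comparing these expectations with what it sees. Public Observation Logic (POL) [8] models this process. Each possible state carries a regular expression, and it is discarded once the observations no longer fit that expression. The satisfiability problem asks whether there is a system of expectations that meets a given specification.

Two cases have been studied. When no Kleene star is allowed, multi-agent satisfiability is NEXPTIME-complete [7]. For arbitrary regular expressions, Ghosh, Ghosh and Schwarzentruber [13] state that it is 2EXPTIME-complete. They single out the size of the expectations as the main obstacle, obtain these expectations by converting automata into expressions, and propose the study of more tractable fragments. It is natural to ask whether the expectations can be kept simple. One could bound the nesting of stars, require deterministic expressions, or write the expectations in linear temporal logic (LTL) on finite words.

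**Example 1.** A warehouse robot passes some crates ($a$) and then turns ($t$). A specification may impose one requirement after an odd number of crates and another after an even number. But an expectation written in LTL cannot distinguish $a^nt$ from $a^{n+1}t$ once $n$ is large. The specification can therefore inspect the same part of the expectation twice, in different circumstances. This suffices to carry data from one step of a computation to the next.

We show that any regular language missing from the class of expectations can play the role of parity in this example. Call a class *stable* if it satisfies the conditions in the abstract (Definition 4). We prove the following.

- Satisfiability over a stable class is decidable if the class contains all regular languages, and $\Sigma^1_1$-hard otherwise (Corollary 14).
- If a stable class is closed under concatenation but not under complement, satisfiability is undecidable even for formulas without knowledge operators, and hence over one-state models (Theorem 15).
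- Both lower bounds hold for star height at most $h$, for each $h\ge1$, over two letters. The first needs only formulas of star height one (Theorem 19). Satisfiability is also $\Sigma^1_1$-complete for LTL-definable expectations and for deterministic expressions (Theorem 24).

So every level of the star-height hierarchy strictly between the logics of [7] and [13] is undecidable, although both ends are decidable.

Section 3 isolates the property of restricted expectations that we use. Section 4 proves decidability of the unrestricted logic. We need a separate proof because the finite model property used in [13] fails. Section 5 simulates counter machines using knowledge, Section 6 simulates lossy queues without it, and Section 7 treats particular classes.

## 2 Public Observation Logic

Observation expressions are regular expressions built from $\emptyset$, $\varepsilon$ and letters by sum, concatenation and star. We write $\mathcal L(\pi)$ for the language of $\pi$, and often identify the two. A finite set of letters also denotes their sum. The *star height* of an expression is its nesting depth of stars. The star height of a language is the least height of an expression for it. Complement is not an operator.

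**Definition 2 (Syntax and models).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\hat K_i\varphi\mid\langle\pi\rangle\varphi ,$$
and $[\pi]\varphi$ abbreviates $\neg\langle\pi\rangle\neg\varphi$. A model $\mathcal M=(S,(R_i)_i,V,\mathit{Exp})$ consists of a nonempty set of states, an equivalence relation for each agent, a valuation, and an expression $\mathit{Exp}(s)$ with nonempty language for each state $s$.

Let $P_s$ be the set of prefixes of words in $\mathcal L(\mathit{Exp}(s))$. The state $s$ survives the observation $w$ exactly when $w\in P_s$. In that case we write $s,w\models\varphi$ for truth at $s$ in the updated model $\mathcal M|_w$.

**Definition 3 (Truth).** The Boolean cases are standard, and:

- $s,w\models p$ iff $p\in V(s)$;
- $s,w\models\hat K_i\psi$ iff there is $s'$ with $sR_is'$, $w\in P_{s'}$ and $s',w\models\psi$;
- $s,w\models\langle\pi\rangle\psi$ iff there is $u\in\mathcal L(\pi)$ with $wu\in P_s$ and $s,wu\models\psi$.

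**Satisfiability problem.** Let $\mathcal C$ be a class of regular languages, each over some finite alphabet. A *$\mathcal C$-model* is a model whose expectations all denote languages in $\mathcal C$. The problem $\mathrm{Sat}(\mathcal C)$ asks whether a given formula holds at $(s,\varepsilon)$ for some state $s$ of some $\mathcal C$-model. The problem $\mathrm{FinSat}(\mathcal C)$ also requires $S$ to be finite.

A formula is *knowledge-free* if it contains no $\hat K_i$. Such a formula has a $\mathcal C$-model iff it has one with a single state.

## 3 Classes of expectations

### 3.1 Stable classes

A language is *elementary* if it has the form $A^*w$, where $A$ is a finite, possibly empty, set of letters and the word $w$ has no letter in $A$. The *quotients* of a language $X$ are the languages $x^{-1}Xy^{-1}=\{z\mid xzy\in X\}$. A regular language has finitely many quotients.

**Definition 4 (Stable class).** A class of regular languages is *stable* if it contains the elementary languages and is closed under union, quotients, and the restrictions $X\mapsto X\cap A^*$.

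A stable class $\mathcal C$ contains $\emptyset$. It also contains $P_s$ for each state $s$ of a $\mathcal C$-model, since $P_s$ is a finite union of quotients of the expectation.

**Example 5.** Let $\mathsf{SH}_h$ be the class of languages of star height at most $h$. For $h\ge1$ it is stable and closed under concatenation. Indeed, taking left or right derivatives of an expression does not increase its height, and neither does replacing letters by $\emptyset$. The class $\mathsf{SH}_0$ of finite languages is not stable.

The LTL-definable, the locally testable and the piecewise testable languages form three further stable classes. None of them contains $(aa)^*$.

**Observation 6.** *If $\mathcal C$ is denoted by a recursively enumerable set of expressions, then $\mathrm{Sat}(\mathcal C)$ is in $\Sigma^1_1$ and $\mathrm{FinSat}(\mathcal C)$ is in $\Sigma^0_1$.*

*Proof.* Start from a state satisfying $\varphi$. Close under choosing one witness for each state, word and true subformula $\hat K_i\psi$. This gives a countable submodel satisfying $\varphi$. The existence of a countable model with a correct truth table is a $\Sigma^1_1$ statement. Finite models can be enumerated and checked [6]. ∎

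### 3.2 Imitation

For $L\subseteq\Delta^*$, write $\overline L=\Delta^*\setminus L$.

**Lemma 7 (Imitation).** *Let $\mathcal C$ be stable, let $L\subseteq\Delta^*$ be a regular language outside $\mathcal C$, and let $P_1,\dots,P_k\in\mathcal C$. There is $u\in L$ such that, for every $i$ and all words $x,y$,*
$$xuy\in P_i\quad\Longrightarrow\quad xvy\in P_i\ \text{ for some }v\in\overline L .$$

*Proof.* There are finitely many languages $x^{-1}P_iy^{-1}\cap\Delta^*$, and all of them belong to $\mathcal C$. The union of those contained in $L$ belongs to $\mathcal C$, so it is a proper subset of $L$. Choose $u\in L$ outside this union. Each of these languages that contains $u$ must then meet $\overline L$. ∎

The word $v$ may depend on $i$, $x$ and $y$. Note also that $L$ and $\overline L$ are nonempty, because $\emptyset,\Delta^*\in\mathcal C$.

An *$\overline L$-polynomial* is a finite union of concatenations of elementary languages and quotients of $\overline L$. Suppose a stable class is closed under concatenation but not under complement. Then we can choose $L$ outside the class with $\overline L$ inside it, and the class contains all $\overline L$-polynomials.

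## 4 POL satisfiability by MSO

The upper bound in [13] rests on Theorem 7 of that paper, which asserts a finite model property. The following example contradicts that assertion.

**Example 8.** The formula $[a^*](\langle a\rangle\top\wedge\hat K[a]\bot)$ is satisfied in the model with indistinguishable states expecting $a^*,\varepsilon,a,aa,\dots$. Every model of it has, for each $n$, a state that survives $a^n$ but not $a^{n+1}$. So it has no finite model.

We therefore prove decidability directly, following the quasimodel method for products of modal logics [12]. We use two theorems of Rabin on monadic second-order logic (MSO) over the tree $\Sigma^*$. Its theory is decidable [20], and every satisfiable formula is satisfied by regular sets [21]. The second theorem also holds with regular parameters, since regular sets are definable.

**Theorem 9.** *Satisfiability is decidable for arbitrary regular expectations, and also for expectations in $\mathsf{SH}_0$.*

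*Proof.* Let $\Sigma$ be the alphabet of $\varphi$, let $\Phi$ be its set of subformulas, and let $d$ be its nesting depth of knowledge operators. A *trace* $\tau$ consists of a nonempty prefix-closed set $P\subseteq\Sigma^*$ and sets $X_\psi\subseteq P$, for $\psi\in\Phi$, such that
$$X_\top=P,\quad X_p\in\{\emptyset,P\},\quad X_{\neg\psi}=P\setminus X_\psi,\quad X_{\psi\vee\chi}=X_\psi\cup X_\chi,$$
$$X_{\langle\pi\rangle\psi}=\{w\mid wu\in X_\psi\text{ for some }u\in\mathcal L(\pi)\}.$$
An *$i$-profile* is a family of sets $Y_\psi\subseteq\Sigma^*$, one for each $\hat K_i\psi\in\Phi$. A trace *fits* the profile if $X_\psi\subseteq Y_\psi$ and $X_{\hat K_i\psi}=P\cap Y_\psi$ for all these formulas.

Let $\mathrm{Good}^i_0(\tau)$ be true. Let $\mathrm{Good}^i_{k+1}(\tau)$ say that $\tau$ fits an $i$-profile with the following property. For every $\psi$ and $w\in Y_\psi$, some trace $\tau'$ fits the profile, has $w\in X'_\psi$, and satisfies $\mathrm{Good}^j_k$ for all agents $j\ne i$.

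These conditions are expressible in MSO. We claim that $\varphi$ is satisfiable iff some trace has $\varepsilon\in X_\varphi$ and satisfies $\mathrm{Good}^i_d$ for all agents $i$.

In a model, the truth sets of a state form a trace. Their unions over an $R_i$-class form a profile. By induction on $k$, all these traces satisfy every $\mathrm{Good}^i_k$.

Conversely, we build a model using regular witnesses throughout. Start with a state of rank $d$ carrying the asserted trace. Whenever a state of rank $k+1$ has no $i$-class yet, choose a profile witnessing $\mathrm{Good}^i_{k+1}$. Form the class from this state and one fresh state of rank $k$ for each required trace $\tau'$. The missing classes at rank $0$ are singletons. Each state takes its set $P$ as its expectation, and makes $p$ true iff $X_p=P$.

We show by induction on $\psi$ that $X_\psi$ is the truth set of $\psi$ at every state whose rank is at least the knowledge depth of $\psi$. Only the case $\hat K_i\chi$ needs comment. Here the state has positive rank, so its $i$-class was built from a profile. Ranks in the class differ by at most one, so the induction hypothesis applies to $\chi$ throughout the class. The union of the sets $X_\chi$ over the class is exactly $Y_\chi$. Hence the truth set of $\hat K_i\chi$ is $P\cap Y_\chi=X_{\hat K_i\chi}$.

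For $\mathsf{SH}_0$, add to the definition of a trace the MSO condition that $P$ is finite. ∎

## 5 Lower bound

In this section we prove the following.

**Theorem 10.** *Let $\mathcal C$ be a stable class that omits some regular language.*

1. *$\mathrm{Sat}(\mathcal D)$ is $\Sigma^1_1$-hard for every class $\mathcal D\subseteq\mathcal C$ containing the elementary languages.*
2. *If $\mathcal C$ is closed under concatenation but not under complement, then $\mathrm{FinSat}(\mathcal C)$ is $\Sigma^0_1$-hard.*

*Both bounds hold over a fixed alphabet depending on $\mathcal C$, for formulas with one agent, no propositions, knowledge depth two and star height one.*

### 5.1 Counter machines

A *guessing machine* has three counters over $\mathbb N$ and finitely many locations, including an initial location $q_0$ and a final location $q_f$. Its instructions have the form $(q,Z,\delta,q')$, where $q\ne q_f$, $Z\subseteq\{1,2,3\}$ and $\delta\in\{-1,0,1,*\}^3$. Such an instruction leads from $(q,\mathbf n)$ to $(q',\mathbf n')$ if $n_i=0$ for all $i\in Z$, and $n'_i=n_i+\delta_i$ whenever $\delta_i\ne *$. Runs start at $(q_0,\mathbf 0)$. A run is *complete* if it is infinite or ends in $q_f$.

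**Lemma 11.** *The existence of a complete run is $\Sigma^1_1$-hard. It is $\Sigma^0_1$-hard for machines that have no infinite run.*

*Proof.* It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a run that visits its initial location infinitely often [1]. Add a third counter as a countdown, in the manner of [2]. Instructions leaving the initial location guess its value, and all other instructions decrement it. Make $q_f$ unreachable. The infinite runs of the new machine project onto exactly the recurrent runs of the old one.

For the second claim, take a deterministic two-counter machine and let $q_f$ be its halting location. Guess the third counter once at the start, and decrement it at every later step. All runs are finite, and a complete run exists iff the machine halts. ∎

### 5.2 Translation into POL

Fix a regular language $L\subseteq\Delta^*$ outside $\mathcal C$. Take fresh letters $t,c,e,f$ and put $\Gamma=\Delta\cup\{t\}$.

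The idea is as follows. Each observation in $Lt$ advances the machine by one step, and the first observation in $\overline Lt$ stops it for good. The $j$-th counter values are written below every word of $(Lt)^j\overline Lt\Gamma^*$. To compare consecutive values, we ask for one state that matches both. Lemma 7 prevents this state from acquiring a new value when the machine advances.

**Labels.** Let $\mathcal Y$ be the finite set of quotients $Lz^{-1}$ with $z\in\Delta^*$. We use labels $\mathsf{in}_Y$ for $Y\in\mathcal Y$, $\mathsf{at}_q$ for locations $q$, and $\mathsf{val}_i$ for counters $i$. Number them from $1$. The $m$-th label is the formula
$$\hat K\big(\langle f^me\rangle\top\wedge\neg\langle f^mc\rangle\top\big).$$
Within one equivalence class, its truth depends only on the word observed so far.

**Recognizing $L$.** Put $\mathsf{Live}:=[\Gamma^*]\bigwedge_{a\in\Gamma}\langle a\rangle\top$. We require:
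$$\mathsf{Live}\tag{1}$$
$$[\varepsilon+\Gamma^*t]\Big(\bigwedge_{Y\ni\varepsilon}\mathsf{in}_Y\wedge\bigwedge_{Y\not\ni\varepsilon}\neg\mathsf{in}_Y\Big)\tag{2}$$
$$[\Gamma^*]\bigwedge_{Y\in\mathcal Y,\ a\in\Delta}\big(\mathsf{in}_{Ya^{-1}}\leftrightarrow[a]\mathsf{in}_Y\big)\tag{3}$$
Given (1), formulas (2) and (3) say that $\mathsf{in}_Y$ holds at $w\in\Gamma^*$ iff the longest $t$-free suffix of $w$ lies in $Y$. Define
$$\mathsf{Next}\,\psi:=[\Delta^*](\mathsf{in}_L\to[t]\psi),\qquad \mathsf{Side}\,\psi:=[\Delta^*](\neg\mathsf{in}_L\to[t\Gamma^*]\psi).$$
Suppose $x\in(\Delta^*t)^*$ and $x\Gamma^*\subseteq P_s$. At $(s,x)$, these formulas say that $\psi$ holds at all words of $xLt$ and of $x\overline Lt\Gamma^*$, respectively.

**Registers.** Put
$$\mathsf{Reg}:=\mathsf{Live}\wedge[\Gamma^*]\big(\langle c^*e\rangle\top\wedge[c^*](\langle e\rangle\top\to[c]\bot)\big).$$
If $s,x\models\mathsf{Reg}$, then for each $w\in x\Gamma^*$ there is exactly one $n$ with $wc^ne\in P_s$. Call it $\rho_s(w)$. The state $s$ survives $wc^j$ exactly for $j\le\rho_s(w)$.

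Let $g_i(w)$ be the least $j$ such that $\mathsf{val}_i$ holds at $wc^j$, if there is one. For $d\in\{0,1,2\}$ put
$$\mathsf{Eq}^d_i:=\langle c^*\rangle\mathsf{val}_i\wedge[c^*](\mathsf{val}_i\leftrightarrow\langle c^de\rangle\top).$$
For $s$ and $w$ as above,
$$s,w\models\mathsf{Eq}^d_i\quad\Longrightarrow\quad g_i(w)\text{ is defined and equals }\rho_s(w)-d.\tag{$\dagger$}$$

**Initial configuration.**
$$\mathsf{at}_{q_0}\wedge\bigwedge_i\mathsf{Side}\,\mathsf{val}_i\tag{4}$$

**Transitions.** For $b\in\{-1,0,1\}$ put
$$\mathsf{Move}^b_i:=\mathsf{Side}\,\mathsf{Eq}^1_i\wedge\mathsf{Next}\,\mathsf{Side}\,\mathsf{Eq}^{1-b}_i,\qquad\mathsf{Move}^*_i:=\mathsf{Next}\,\mathsf{Side}\,\mathsf{Eq}^1_i .$$
For an instruction $\iota=(q,Z,\delta,q')$ put
$$\mathsf{Step}_\iota:=\mathsf{Next}\,\mathsf{at}_{q'}\wedge\bigwedge_{i\in Z}\mathsf{Side}\,\mathsf{val}_i\wedge\bigwedge_i\hat K(\mathsf{Reg}\wedge\mathsf{Move}^{\delta_i}_i).$$
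The last requirement is
$$[\Gamma^*]\bigwedge_{q\ne q_f}\Big(\mathsf{at}_q\to\bigvee_{\iota\text{ leaving }q}\mathsf{Step}_\iota\Big).\tag{5}$$

For a guessing machine $M$, let $tr(M)$ be the conjunction of (1)–(5). It is computable from $M$ and has the form stated in Theorem 10.

### 5.3 Completeness

**Proposition 12.** *If $M$ has a complete run, then $tr(M)$ has a model with elementary expectations. If this run is finite, then $tr(M)$ also has a finite model whose expectations are $\overline L$-polynomials.*

*Proof.* Let $(q_j,\mathbf n_j)_j$ be the run. Among the words of $\Gamma^*c^*$, we make the labels hold exactly on the following sets:
$$\mathsf{in}_Y:\ (\varepsilon+\Gamma^*t)Y,\qquad\mathsf{at}_q:\ \bigcup_{j:\,q_j=q}(Lt)^j,\qquad\mathsf{val}_i:\ \bigcup_j(Lt)^j\overline Lt\Gamma^*c^{n_{j,i}}.$$
For each word $w$ in the set of the $m$-th label, create a state expecting $wf^me$. For each $n\in\mathbb N$, also create a state $r_n$ expecting $\Gamma^*c^ne$. The states $r_n$ satisfy $\mathsf{Reg}$ and do not affect the labels. All states are indistinguishable.

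Formulas (1)–(4) hold at $r_0$ by construction. For (5), let $x\in(Lt)^j$ with $q_j\neq q_f$, and take the instruction used at step $j$. Its location and zero-test conditions hold at $x$. The sets $(Lt)^l\overline Lt\Gamma^*$ are pairwise disjoint. So for $w$ in the $l$-th set, $\mathsf{val}_i$ holds at $wc^n$ iff $n=n_{l,i}$. It follows that $\mathsf{Move}^{\delta_i}_i$ holds at $(r_n,x)$, where $n=n_{j,i}+1$ if $\delta_i\ne*$, and $n=n_{j+1,i}+1$ otherwise.

Now suppose the run is finite. Only finitely many states $r_n$ are needed. Put $B_j=\bigcup_{l<j}(\Delta^*t)^l\overline Lt\Gamma^*$. Then
$$(Lt)^j=(\Delta^*t)^j\setminus B_j,\qquad (Lt)^j\overline Lt\Gamma^*c^n=B_{j+1}c^n\setminus B_jc^n,$$
$$(\varepsilon+\Gamma^*t)(Lz^{-1})=\Gamma^*\setminus(\varepsilon+\Gamma^*t)(\overline Lz^{-1}).$$
So the set of the $m$-th label is a finite union of differences $X\setminus X'$ of $\overline L$-polynomials. One state expecting $Xf^me+X'f^mc$ supplies the label on exactly $X\setminus X'$. Use one such state for each nonempty difference, in place of the states expecting $wf^me$. ∎

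### 5.4 Soundness

**Proposition 13.** *If $tr(M)$ has a $\mathcal C$-model, then $M$ has a complete run.*

*Proof.* We work in the equivalence class of a state satisfying $tr(M)$. We construct words $x_j\in(Lt)^j$ and locations $q_j$ such that:

- $\mathsf{at}_{q_j}$ holds at $x_j$;
- each $g_i$ is defined on the nonempty set $U_j=x_j\overline Lt\Gamma^*$;
- each set $N_{j,i}=\{g_i(w)\mid w\in U_j\}$ is finite.

By (4) we can start with $x_0=\varepsilon$, and then $N_{0,i}=\{0\}$.

If $q_j=q_f$, stop. Otherwise (5) provides an instruction $(q_j,Z,\delta,q_{j+1})$ and states $s_1,s_2,s_3$ with $s_i,x_j\models\mathsf{Reg}\wedge\mathsf{Move}^{\delta_i}_i$. It also gives $N_{j,i}=\{0\}$ for $i\in Z$. Apply Lemma 7 to $P_{s_1},P_{s_2},P_{s_3}$ to obtain $u\in L$, and put $x_{j+1}=x_jut$. Then $\mathsf{at}_{q_{j+1}}$ holds at $x_{j+1}$.

By $(\dagger)$, the function $g_i$ is defined on $U_{j+1}$ and differs there from $\rho_{s_i}$ by a constant. The value $\rho_{s_i}(w)$ depends only on the quotient $w^{-1}P_{s_i}$. Hence $N_{j+1,i}$ is finite.

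We claim that
$$N_{j+1,i}\subseteq N_{j,i}+\delta_i\qquad\text{whenever }\delta_i\ne*.$$
Let $w=x_juty\in U_{j+1}$ and $n=\rho_{s_i}(w)$. By $(\dagger)$ we have $g_i(w)=n-1+\delta_i$. Since $x_j\,u\,tyc^ne\in P_{s_i}$, the choice of $u$ gives $v\in\overline L$ with $x_j\,v\,tyc^ne\in P_{s_i}$. The word $w'=x_jvty$ lies in $U_j$, and $\rho_{s_i}(w')=n$. By $(\dagger)$ again, $g_i(w')=n-1$. This proves the claim.

Put $N_j=N_{j,1}\times N_{j,2}\times N_{j,3}$. These sets are finite and nonempty, and $N_0=\{\mathbf 0\}$. Every configuration in $\{q_{j+1}\}\times N_{j+1}$ has a predecessor in $\{q_j\}\times N_j$. If the construction stops, following predecessors gives a run ending in $q_f$. Otherwise König's lemma gives an infinite run. ∎

Theorem 10 follows from Lemma 11 and Propositions 12 and 13. For its second part, choose $L\notin\mathcal C$ with $\overline L\in\mathcal C$. Together with Theorem 9, this gives the dichotomy.

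**Corollary 14.** *Let $\mathcal C$ be stable. Then $\mathrm{Sat}(\mathcal C)$ is decidable if $\mathcal C$ contains every regular language, and $\Sigma^1_1$-hard otherwise.*

## 6 Lower bound without knowledge

The previous reduction uses an unbounded number of states. With a single state and unrestricted expectations, POL reduces to deterministic propositional dynamic logic, which is decidable in exponential time [3]. We now show that even this case can become undecidable.

**Theorem 15.** *Let $\mathcal C$ be a stable class that is closed under concatenation but not under complement. Then $\mathrm{Sat}(\mathcal C)$ is $\Sigma^0_1$-hard for knowledge-free formulas without propositions, over a fixed alphabet depending on $\mathcal C$.*

### 6.1 Lossy queues

A *queue machine* over an alphabet $\Theta$ has finitely many control states and rules $(q,\sigma,\alpha,q')$, with $\sigma\in\Theta$ and $\alpha\in\Theta^*$. Such a rule allows the *step* $(q,\sigma\gamma)\to(q',\gamma\alpha)$. A *loss* takes $(q,\sigma\gamma)$ to $(q,\gamma)$. The next lemma is a version of the budget construction for lossy systems [9, 18].

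**Lemma 16.** *From a deterministic two-counter machine $M$ one can compute a queue machine over $\Theta=\{\circ,1,2,\bullet,\#\}$, with initial configuration $(q_0,\#)$, such that:*

1. *if $M$ does not halt, then steps alone reach arbitrarily long queues;*
2. *if $M$ halts, then steps and losses reach only finitely many configurations.*

*Proof.* The queue holds the marker $\#$ and some tokens. A token is unused ($\circ$), belongs to a counter ($1$ or $2$), or is spent ($\bullet$). A *pass* moves letters from the front to the back, rewriting tokens one for one, until it has moved $\#$.

One pass simulates one instruction of $M$. To increment counter $i$, it rewrites the first $\circ$ to $i$. To test counter $i$ and decrement it if possible, it rewrites the first $\circ$ and the first $i$, if any, to $\bullet$. The control state records what was found. The machine stops when $M$ halts.

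If a pass finds no $\circ$, the next pass is a *restart*. It rewrites every token to $\circ$, replaces $\#$ by $\circ\#$, and returns to $q_0$.

If $M$ does not halt, steps lead from $(q_0,\circ^n\#)$ to $(q_0,\circ^{n+1}\#)$ for every $n$.

Suppose $M$ halts after $N$ instructions. The number of tokens grows only at the end of a restart, and then by one. Once $\#$ is lost, no restart ends. Every completed restart ends in some configuration $(q_0,\circ^n\#)$. From $(q_0,\circ^N\#)$ the machine stops unless a loss occurs, so the next completed restart leaves at most $N$ tokens. By induction there are never more than $N$ tokens. ∎

### 6.2 Translation into POL

Fix $L\subseteq\Delta^*$ with $L\notin\mathcal C$ and $\overline L\in\mathcal C$. Take $\Theta$ disjoint from $\Delta$, put $\Gamma=\Delta\cup\Theta$, and let $c,f$ be fresh letters.

**Encoding a queue.** For $\gamma=\sigma_1\cdots\sigma_k\in\Theta^*$, put
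$$W_\gamma=(\overline L\Theta)^+L\sigma_1\cdots L\sigma_k,\qquad\widehat\gamma=\Delta^*\sigma_1\cdots\Delta^*\sigma_k .$$
A letter of $\Theta$ preceded by a block in $L$ is still in the queue. One preceded by a block in $\overline L$ has been removed. Formulas will append letters, and Lemma 7 will remove them.

For $\beta\in\{0,1\}$, let $W^\beta$ be the union of the sets $W_\gamma$ with $|\gamma|\equiv\beta\pmod 2$. Let $W^{\beta,\sigma}$ be the union of those for which $\gamma$ also starts with $\sigma$. These are fixed regular languages.

Assign distinct *tags* $\tau_{q,\beta}\in f^+c$ to the pairs of a control state and a parity. The second index of a tag is always read modulo $2$.

**Initial configuration.** With $\mathsf{Live}$ defined for the present $\Gamma$:
$$\mathsf{Live}\wedge[\overline L\#\Delta^*\#]\langle\tau_{q_0,1}\rangle\top\tag{6}$$

**Transitions.** For every rule $(q,\sigma,\alpha,q')$ and every $\beta$:
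$$[W^{\beta,\sigma}]\big(\langle\tau_{q,\beta}\rangle\top\to[\widehat\alpha]\langle\tau_{q',\beta-1+|\alpha|}\rangle\top\big)\tag{7}$$

**Bounding the queue.** For every $q$ and $\beta$:
$$[W^\beta]\big(\langle\tau_{q,\beta}\rangle\top\to\langle c\rangle\top\big)\tag{8}$$
$$[W^\beta]\big(\langle c\rangle\top\to\langle(cc)^*c^\beta\rangle[c]\bot\big)\tag{9}$$

Let $tr'(M)$ be the conjunction of (6)–(9). For a one-state model with prefix set $P$, put $d(w)=\sup\{n\mid wc^n\in P\}$. Formula (9) says that if $w\in W_\gamma$ and $d(w)\ge1$, then $d(w)$ is finite and has the parity of $|\gamma|$.

### 6.3 Completeness and soundness

**Proposition 17.** *If $M$ halts, then $tr'(M)$ has a one-state model whose expectation is an $\overline L$-polynomial.*

*Proof.* Let $\mathit{Reach}$ be the finite set of configurations reachable by steps and losses. Let $B$ be an even number larger than all their queue lengths, and put $G=(\varepsilon+\Gamma^*\Theta)\overline L\Theta$. Take the expectation
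$$\Gamma^*\ \cup\bigcup_{(q,\gamma)\in \mathit{Reach}}G\,(\varepsilon+\Delta^*\Theta)\,\widehat\gamma\,\tau_{q,|\gamma|}\ \cup\ \bigcup_{k<B}G\,(\Delta^*\Theta)^kc^{B-k}.$$
Formula (6) is immediate.

Let $w\in W_\gamma$. The least $k$ with $w\in G(\Delta^*\Theta)^k$ is $|\gamma|$. Hence $d(w)=\max(B-|\gamma|,0)$, which gives (9).

Suppose moreover that $w\tau_{q,|\gamma|}\in P$. Then $w\in G(\varepsilon+\Delta^*\Theta)\widehat{\gamma'}$ for some $(q,\gamma')\in\mathit{Reach}$ with $|\gamma'|\equiv|\gamma|\pmod 2$. So $|\gamma|\le|\gamma'|+1$, and by parity $|\gamma|\le|\gamma'|$. Both $\gamma$ and $\gamma'$ are suffixes of the projection of $w$ to $\Theta$. Thus $\gamma$ is a suffix of $\gamma'$, and losses show that $(q,\gamma)\in\mathit{Reach}$. In particular $|\gamma|<B$, which gives (8).

Finally, suppose also that $\gamma=\sigma\gamma_1$ and that $(q,\sigma,\alpha,q')$ is a rule. Then $(q',\gamma_1\alpha)\in\mathit{Reach}$ and $w\widehat\alpha\subseteq G\,\Delta^*\Theta\,\widehat{\gamma_1\alpha}$. This gives (7). ∎

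**Proposition 18.** *If $tr'(M)$ has a $\mathcal C$-model, then $M$ halts.*

*Proof.* Let $P$ be the prefix set of a state satisfying $tr'(M)$, and let $u\in L$ be given by Lemma 7 for $P$. Write $u[\sigma_1\cdots\sigma_k]$ for $u\sigma_1\cdots u\sigma_k$.

We first show that for every $(q,\gamma)$ reachable by steps, there is $x\in(\overline L\Theta)^+$ with
$$x\,u[\gamma]\,\tau_{q,|\gamma|}\in P.$$
For the initial configuration this follows from (6). Consider a step $(q,\sigma\gamma)\to(q',\gamma\alpha)$ and a suitable $x$ for its source. By (7) and $\mathsf{Live}$,
$$x\,u\sigma\,u[\gamma\alpha]\,\tau_{q',|\gamma\alpha|}\in P.$$
Lemma 7 replaces the first displayed $u$ by some $v\in\overline L$. Then $xv\sigma$ is suitable for the target.

Now take such a configuration, with $\gamma=\sigma_1\cdots\sigma_k$, and put $w_0=x\,u[\gamma]$. By (8) and (9), $1\le d(w_0)<\infty$. Suppose that $j<k$, that $w_j\in(\overline L\Theta)^+u[\sigma_{j+1}\cdots\sigma_k]$, and that $1\le d(w_j)<\infty$. Apply Lemma 7 to the word $w_jc^{d(w_j)}$, at the block $u$ before $\sigma_{j+1}$. This gives
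$$w_{j+1}\in(\overline L\Theta)^+u[\sigma_{j+2}\cdots\sigma_k]\quad\text{with}\quad d(w_{j+1})\ge d(w_j).$$
By (9), the two values are finite and have different parities, so the inequality is strict. Therefore $k<d(w_k)<\infty$.

The function $d$ takes finitely many values, because $d(w)$ depends only on $w^{-1}P$. So the queues reachable by steps have bounded length, and $M$ halts by Lemma 16. ∎

The two propositions prove Theorem 15.

## 7 Star height and other restrictions

**Theorem 19.** *Let $h\ge1$. Over a two-letter alphabet:*

1. *$\mathrm{Sat}(\mathsf{SH}_h)$ is $\Sigma^1_1$-complete and $\mathrm{FinSat}(\mathsf{SH}_h)$ is $\Sigma^0_1$-complete, already for one-agent formulas of star height one;*
2. *$\mathrm{Sat}(\mathsf{SH}_h)$ is $\Sigma^0_1$-complete for knowledge-free formulas, with no restriction on the expressions in the formula.*

We use two lemmas, proved in the appendix.

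**Lemma 20.** *For every $h$ there is a regular language $L\subseteq\{a,b\}^*$ with $L\notin\mathsf{SH}_h$ and $\overline L\in\mathsf{SH}_1$.*

**Lemma 21.** *Let $\eta:\Sigma\to\{0,1\}^4$ be injective, and extend it to words. If $X\subseteq\{0,1\}^*$ is in $\mathsf{SH}_h$, then $\eta^{-1}(X)\in\mathsf{SH}_{16h}$.*

*Proof of Theorem 19.* The upper bounds follow from Observation 6. For the lower bounds, apply Sections 5 and 6 with $\mathcal C=\mathsf{SH}_{16h}$ and the language $L$ that Lemma 20 gives for $16h$. Elementary languages and $\overline L$-polynomials lie in $\mathsf{SH}_1$. So positive instances have $\mathsf{SH}_1$-models of the required size, and negative instances have no $\mathsf{SH}_{16h}$-model.

The reductions use at most nine letters. Choose $\eta$ as in Lemma 21, and obtain $\varphi^\eta$ from $\varphi$ by replacing every letter with its code. Decode a binary model by replacing each $P_s$ with $\eta^{-1}(P_s)$. By induction on $\varphi$, the formula $\varphi^\eta$ holds at $(s,\eta(w))$ iff $\varphi$ holds at $(s,w)$ in the decoded model. Hence an $\mathsf{SH}_h$-model of $\varphi^\eta$ yields an $\mathsf{SH}_{16h}$-model of $\varphi$.

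Conversely, applying $\eta$ to the expectations of an $\mathsf{SH}_1$-model gives a binary $\mathsf{SH}_1$-model, and decoding it restores the sets $P_s$. ∎

This bears on the size of expectations, the difficulty raised in [13].

**Corollary 22.** *Let $h\ge1$, and consider knowledge-free formulas over two letters that have an $\mathsf{SH}_h$-model. No computable function of the formula bounds the size of the smallest expression of height at most $h$ that satisfies it.*

*Proof.* Such a bound would decide the problem of Theorem 19(2) by exhaustive search. ∎

An expression is *deterministic* if its position automaton is deterministic [5]. The expressions $A^*w$ for elementary languages are deterministic. The next lemma is also proved in the appendix.

**Lemma 23.** *The languages of deterministic expressions are contained in a stable class that omits a regular language.*

Combining it with Example 5, Observation 6 and Theorem 10(1), we obtain:

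**Theorem 24.** *Satisfiability is $\Sigma^1_1$-complete, already for one agent and a suitable fixed alphabet, for each of the following kinds of expectation: deterministic expressions, LTL-definable languages, locally testable languages, and piecewise testable languages.*

## 8 Related work

**Public observation logic.** POL was introduced in [8], and its model-checking problem was studied in [6]. The closest results to ours are the NEXPTIME-completeness theorem of [7] and the 2EXPTIME lower bound of [13]. From [13] we take the idea of storing a changing value in the letters that a state allows next.

**Products of modal logics.** A POL model resembles the product of a tree of observations with an epistemic frame. Theorem 9 adapts known decidability arguments for such products [12]. We include it to complete the dichotomy, and it does not determine the exact complexity of the unrestricted logic.

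**Star height.** The hierarchy is strict [10], and the star height of a given language is computable [14, 16, 4]. It is also decidable whether some language of height at most $h$ lies between two given regular languages [15]. Theorem 19(2) shows that decidability is lost when the unknown language is constrained by a formula of dynamic logic instead of two inclusions. The proof of Lemma 7 approximates $L$ from below by simple languages, an idea also used in those algorithms.

**Other restricted witnesses.** MSO on infinite trees becomes undecidable with quantifiers that express the Rabin–Mostowski index [17]. That result concerns the complexity of languages of trees, whereas ours restricts the individual sets of words in a model.

## 9 Perspectives

Among stable classes, only the class of all regular languages has a decidable satisfiability problem. A tractable fragment of POL therefore cannot be obtained just by moving to a smaller stable class of expectations.

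Our proofs leave two natural cases unresolved. The finite-model lower bounds need a class that is not closed under complement, so they do not settle finite satisfiability for LTL-definable expectations. The knowledge-free formulas of Section 6 use expressions of greater star height than the expectations. We do not know whether the knowledge-free problem is decidable when both have height at most $h$.

## References

[1] R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41, 1994.

[2] K. R. Apt and G. D. Plotkin. Countable nondeterminism and random assignment. *J. ACM* 33, 1986.

[3] M. Ben-Ari, J. Y. Halpern and A. Pnueli. Deterministic propositional dynamic logic: finite models, complexity, and completeness. *J. Comput. Syst. Sci.* 25, 1982.

[4] M. Bojańczyk. Star height via games. *LICS*, 2015. arXiv:1708.03603.

[5] A. Brüggemann-Klein and D. Wood. One-unambiguous regular languages. *Inf. Comput.* 142, 1998.

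[6] S. Chakraborty, A. Ghosh, S. Ghosh and F. Schwarzentruber. On verifying expectations and observations of intelligent agents. *IJCAI*, 2022. arXiv:2205.00784.

[7] S. Chakraborty, A. Ghosh, S. Ghosh and F. Schwarzentruber. On simple expectations and observations of intelligent agents: a complexity study. *KR*, 2023. arXiv:2306.02769.

[8] H. van Ditmarsch, S. Ghosh, R. Verbrugge and Y. Wang. Hidden protocols: modifying our expectations in an evolving world. *Artif. Intell.* 208, 2014.

[9] C. Dufourd, A. Finkel and Ph. Schnoebelen. Reset nets between decidability and undecidability. *ICALP*, 1998.

[10] L. C. Eggan. Transition graphs and the star-height of regular events. *Michigan Math. J.* 10, 1963.

[11] A. Ehrenfeucht and P. Zeiger. Complexity measures for regular expressions. *J. Comput. Syst. Sci.* 12, 1976.

[12] D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

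[13] A. Ghosh, S. Ghosh and F. Schwarzentruber. Reasoning about knowledge on regular expressions is 2EXPTIME-complete. arXiv:2508.09784, 2025.

[14] K. Hashiguchi. Algorithms for determining relative star height and star height. *Inf. Comput.* 78, 1988.

[15] K. Hashiguchi. Algorithms for determining relative inclusion star height and inclusion star height. *Theor. Comput. Sci.* 91, 1991.

[16] D. Kirsten. Distance desert automata and the star height problem. *RAIRO Theor. Inform. Appl.* 39, 2005.

[17] D. Kuperberg, D. Niwiński, P. Parys and M. Skrzypczak. Generalised quantifiers based on Rabin-Mostowski index. *STACS*, 2026. arXiv:2601.04739.

[18] R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297, 2003.

[19] R. McNaughton. The loop complexity of regular events. *Inf. Sci.* 1, 1969.

[20] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141, 1969.

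[21] M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. AMS, 1972.

## A Proofs from Section 7

### Proof of Lemma 20

We use the walk languages of [11] and the coding of [19]. Take the complete directed graph with loops on $r=2h+1$ vertices, and put $\ell=r^2+1$. Code its $n$-th edge by $a^nb^{\ell-n}$, for $1\le n<\ell$. Let $L$ be the set of codes of walks, including the empty walk.

Let $D$ be the finite set consisting of the non-codewords of length $\ell$ and the concatenations of two codewords whose edges are not consecutive. With $\Delta=\{a,b\}$,
$$\overline L=(\Delta^\ell)^*\big(\Delta+\dots+\Delta^{\ell-1}+D\Delta^*\big),$$
so $\overline L\in\mathsf{SH}_1$.

Let $F$ be the set of factors of words in $L$. In the code of a walk, the boundaries between codewords are exactly the occurrences of $ba$. So every occurrence of a codeword is aligned with these boundaries.

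Say that $X\subseteq F$ *covers* a nonempty set $T$ of vertices if the code of every walk within $T$ is a factor of a word in $X$. We prove by induction on expressions that if $X$ has an expression of height $g$ and covers $T$, then $|T|\le2g$. Since $L$ covers $2h+1$ vertices, the lemma follows.

*Atoms* denote finite languages and cover nothing.

*Sum and concatenation.* Let $X=X_1\cup X_2$ or $X=X_1X_2$. Since $X$ is nonempty, $X_1,X_2\subseteq F$. Suppose neither covers $T$, as witnessed by walks $\omega_1$ and $\omega_2$. A walk within $T$ that contains $\omega_1$ and later $\omega_2$ then shows that $X$ does not cover $T$. So one of them covers $T$, and the induction hypothesis applies.

*Star.* Let $X=Y^*$. Fix $y_0\in X$ of length at least $2\ell$. It ends in $z_0p_0$, where $z_0$ is a codeword and $|p_0|<\ell$. Let $i$ be the target of $z_0$. Let $j$ be the target of $p_0b^{\ell-|p_0|}$ if this is a codeword, and let $j=i$ otherwise.

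Suppose that some $y\in X$ starts with $qz'$, where $q$ is a nonempty suffix of a codeword $z$, and $z,z'$ code consecutive edges. The word $y_0y\in F$ contains $z_0p_0qz'$. By alignment, $p_0q$ is a single codeword, which leads from $i$ to the target of $z$. If $q$ contains an $a$, then $q$ determines the codeword, so $p_0q=z$ and $z$ starts at $i$. Otherwise $p_0q=p_0b^{\ell-|p_0|}$, and $z$ ends at $j$.

Now take a nonempty walk within $T'=T\setminus\{i,j\}$ and extend it by a loop. The code of the extended walk occurs in a product of words of $Y$. By the previous paragraph, no boundary between these words lies inside the code of the original walk. That code is therefore a factor of a single word of $Y$. So $T'$ is empty or $Y$ covers $T'$. In both cases $|T|\le2(g-1)+2$. ∎

### Proof of Lemma 21

For $X\subseteq\{0,1\}^*$, define a matrix of languages, indexed by the 15 binary words of length less than four:
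$$\mu(X)_{p,q}=\{w\in\Sigma^*\mid px=\eta(w)q\text{ for some }x\in X\}.$$
The map $\mu$ takes union, concatenation and star to matrix sum, product and star. For atomic expressions its entries are finite. Sums and products do not increase the maximal height of the entries. State elimination computes the star of a $15\times15$ matrix and increases that height by at most 15. Hence $\eta^{-1}(X)=\mu(X)_{\varepsilon,\varepsilon}$ has height at most $15h$. ∎

### Proof of Lemma 23

The argument is a variant of the orbit property of [5]. We may assume that expressions contain no $\emptyset$. The position automaton has an initial state and one state for each occurrence of a letter. It has a transition from $p$ to $q$, labelled with the letter of $q$, when $q$ can follow $p$ in a match. We use the following immediate property. If $p$ lies in a subexpression $E$ and is followed by $q$ outside $E$, then $p$ can end a match of $E$, and $q$ follows every position that can end a match of $E$.

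Let $\mathcal C$ consist of the finite unions of languages $x^{-1}Xy^{-1}\cap A^*$, where $X$ has a deterministic expression. This class is stable. Let $L$ be the set of walks in the complete directed graph with loops on $\{1,2,3\}$, with the edges as letters. Suppose that $L\in\mathcal C$.

Each nonempty member of the corresponding union is accepted by a deterministic position automaton, after changing its initial and final states and restricting its letters. Trim these automata. Their path labels are then exactly the walks.

A state with an incoming transition is a position carrying some letter $(i,j)$. Call $j$ its *type*. Every walk can be read from a typed state, since it can be prefixed by a loop. Call a typed state *full* if every walk starting at its type can be read from it.

Some state is full. Otherwise, start with a nonempty walk and go through the typed states in turn. If the current walk leads from the current state to $p'$, extend it by a walk that starts at the type of $p'$ and cannot be read from $p'$. By determinism, the final walk cannot be read from any typed state, a contradiction.

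Let $T$ be the nonempty set of full states of one of the automata. By determinism, successors of full states are full. So each position in $T$ has followers in $T$ of all three types. Moreover, if $q\in T$ follows $p\in T$, then the letter of $q$ starts at the type of $p$.

Consider a subexpression $E$. By the property above, all positions of $T$ in $E$ that have a follower in $T$ outside $E$ have the same type. Hence, if $E$ contains positions of $T$ of two types, one of them has all its followers from $T$ inside $E$. Then $E$ contains all three types.

Finally, take a minimal subexpression containing positions of $T$ of at least two types. It is neither an atom nor a star. So it is a sum or concatenation of two subexpressions with at most one type each, and it contains exactly two types. This is a contradiction. ∎
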